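# Can Machines Tell Whether Weak Signals Are Sparse?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a high-dimensional regression reveals about the sparsity of its coefficients. The errors are Gaussian, the coefficients are independent spike-and-slab draws whose slab has infinite support and finite moments, and each signal is individually weak by a power of the dimension. The design matrix is otherwise arbitrary. We show that the Bayes estimator is asymptotically Ridge plus an explicit polynomial correction. A single number, computed from Ridge's shrinkage matrix and the cumulants of the prior, gives the exact asymptotic power of the best test that separates the sparse model from a dense Gaussian one. With a Gaussian slab, the kurtosis of the Ridge coefficients attains this power. For that slab and well-conditioned Gaussian designs with $n\lesssim p\ll n^2$, the boundary is $R^2\asymp q^{1/2}p^{3/4}/n$, where $q$ is the share of nonzero coefficients and is bounded away from one. Below it, no statistic distinguishes the two models, even where Ridge learns the signals.

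**Keywords:** Weak Signals, Sparsity, Bayes Risk, Power Envelope, Ridge Regression

## 1 Introduction

Whether economic relationships are sparse matters for how they should be estimated. If a few predictors carry all of the signal, selection methods such as Lasso are natural. If many predictors each carry a little, shrinkage methods such as Ridge are. Giannone et al. (2021) fit a spike-and-slab model to six economic datasets and find that the posterior rarely settles on a sparse model. Shen and Xiu (2024) offer another reading of such evidence. They prove that with weak signals Ridge improves on the zero predictor and Lasso does not, even if most coefficients are exactly zero. The success of Ridge therefore need not count against sparsity.

That argument concerns two estimators. It leaves open whether another procedure, such as a full Bayesian analysis, could extract the missing evidence. We study the underlying question. How much do the data say about sparsity when signals are weak, and how much would a forecaster gain from knowing the answer?

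We compare a sparse model, in which a share $q$ of the $p$ coefficients is nonzero, with a dense Gaussian model of the same signal strength. Errors are Gaussian and independent of the design. The distribution of the nonzero coefficients has infinite support and finite moments. Each nonzero signal is weak, in that its contribution to its own squared $t$-statistic is at most $p^{-c}$ on average, for some $c>0$. Nothing else is assumed about the design. It may contain strong factors, persistent series, interactions, or duplicated columns, and the sample size $n$ may be of any order relative to $p$.

Our first result identifies the Bayes estimator. It is obtained by computing Ridge, applying a polynomial to each Ridge coefficient, and adding a linear transform of the outcome. This gives a formula for the largest improvement over Ridge that any method can achieve.

Our main result identifies the likelihood ratio between the sparse and dense models. Let $H$ be Ridge's $p\times p$ shrinkage matrix. When the nonzero coefficients are Gaussian, the information about sparsity is, to leading order,

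$$\mathcal S=\frac38\Big(\frac{1-q}{q}\Big)^2\sum_{j,l}H_{jl}^4 .$$

The best test of level $\alpha$ has power $\Phi(\sqrt{\mathcal S}-z_\alpha)+o(1)$. This power is attained by the kurtosis of the Ridge coefficients. It is still attained when signal strength and noise variance are estimated, under conditions that we give. Other slabs obey the same law, with further cumulants entering $\mathcal S$.

The index $\mathcal S$ says when the debate over sparsity can be settled by data. If $\mathcal S\to0$, every statistic has asymptotically the same distribution under the two models. This includes any comparison of machine learning methods, and the posterior distribution of $q$. For well-conditioned Gaussian designs with $n\lesssim p\ll n^2$ and $q$ bounded away from one, this happens when $R^2\ll q^{1/2}p^{3/4}/n$. With $p\asymp n$ and fixed $q$, the boundary is $n^{-1/4}$, far above the level $n^{-1/2}$ at which signals become detectable. The design matters as well: collinear predictors can lower the boundary to $n^{-1/3}$, and no standardized design can do better.

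Our paper is related to two lines of research. The first concerns testing. Donoho and Jin (2004), Ingster et al. (2010), and Arias-Castro et al. (2011) test sparse signals against no signal. Carpentier and Verzelen (2021) derive minimax separation rates for testing a sparsity level. Kolesár et al. (2024) propose tests of sparsity for economic regressions, and Fava and Lopes (2021) document the prior sensitivity of the findings of Giannone et al. (2021). Our two hypotheses imply identical first and second moments for the data, and both may be far from pure noise. Kurtosis is a classical test of normality (Jarque and Bera, 1987), and O'Connor et al. (2019) use fourth moments to estimate polygenicity in genetics. What we add is that nothing else in the data helps, together with the exact power.

The second line concerns Bayes risk and the estimation of priors in regression. Exact limits are known for i.i.d. Gaussian designs (Reeves and Pfister, 2019; Barbier et al., 2020), for rotationally invariant designs under a high-temperature condition (Li et al., 2024), and for designs that admit a mean-field approximation (Mukherjee and Sen, 2022). Fan et al. (2023) study consistent estimation of the prior. These results allow individually strong signals, which we do not. However, the limit formulas determine the log marginal likelihood only up to $o(p)$, whereas our question requires an error of $o(1)$. Cumulant expansions of the relevant quantities are known in fixed dimension (Guo et al., 2011; Bobkov et al., 2013), and Opper et al. (2013) use formal expansions of a similar kind. To our knowledge, they have not been justified for arbitrary designs of growing dimension.

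The proof does not use random matrix theory. We represent the score of the marginal likelihood as a conditional expectation of Hermite polynomials in the noise, a device used by Ledoux et al. (2015) and Bonis (2020). This yields an entropy bound of the right order. The main step feeds that bound back into the representation through a transportation inequality, which turns it into an asymptotically exact formula for the score.

Section 2 presents the general results, Section 3 applies them to specific designs, and Section 4 concludes. The appendix contains the proofs.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_{L^r}$ for the $r$th-moment norm of a random vector. The entrywise $m$th power of a matrix $H$ is $H^{\circ m}$, and $\preceq$ is the semidefinite order. TV and KL denote total variation distance and relative entropy. $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The Hermite polynomials with variance $v$ are defined by $\sum_m h_m(x;v)t^m/m!=e^{tx-vt^2/2}$. Thus $h_3=x^3-3vx$ and $h_4=x^4-6vx^2+3v^2$.

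## 2 Theoretical Results

### 2.1 Model Setup

Consider the regression

$$y=X\beta_0+\varepsilon,\qquad y\in\mathbb R^n,\quad X\in\mathbb R^{n\times p}. \tag{1}$$

Limits are taken as $p\to\infty$. The sample size, the design, and the quantities $\Sigma_\varepsilon$, $\tau$, and $q$ below may all depend on $p$.

**Assumption 1.** *The matrix $X$ is deterministic. The error $\varepsilon\sim\mathcal N(0,\Sigma_\varepsilon)$ is independent of $\beta_0$, and $\Sigma_\varepsilon$ is positive definite.*

A random design independent of $(\beta_0,\varepsilon)$ is covered by conditioning. We place no bounds on the eigenvalues of $X^\top X$ or $\Sigma_\varepsilon$.

**Assumption 2.** *The vector $b=\sqrt{p/\tau}\,\beta_0$ has i.i.d. entries distributed as $q^{-1/2}\iota\upsilon$, where $q\in[1/p,1]$, $\iota$ is Bernoulli$(q)$, and $\upsilon\sim G$ is independent of $\iota$. The slab $G$ does not depend on $p$. It has mean zero, variance one, finite moments of all orders, and infinite support.*

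This is the parametrization of Shen and Xiu (2024). It separates signal strength, $\tau=\mathbb E\|\beta_0\|^2$, from sparsity, $q$. A Gaussian slab gives the model of Giannone et al. (2021). Define

$$M=\tau p^{-1}X^\top\Sigma_\varepsilon^{-1}X .$$

**Assumption 3.** *For a constant $c>0$, $\max_j M_{jj}\le q\,p^{-c}$.*

The ratio $M_{jj}/q$ is the average squared noncentrality of the $t$-statistic of a nonzero coefficient when all other coefficients are known. For standardized data it is of order $n\tau/(pq)$. Shen and Xiu (2024) require this ratio to vanish faster than a power of $\log p$, so our rate condition is stronger than theirs. On the other hand, we do not require $\tau\to0$.

Let $P$ be the law of $y$ under Assumptions 1 and 2. Let $Q$ be its law in the dense model, where $b\sim\mathcal N(0,\mathbb I)$. Under both, $y$ has mean zero and covariance $V=\Sigma_\varepsilon+\tau p^{-1}XX^\top$.

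### 2.2 Ridge and the Information Index

Under either model, the best linear estimator is the Ridge estimator

$$\hat\beta_r=\arg\min_\beta\ (y-X\beta)^\top\Sigma_\varepsilon^{-1}(y-X\beta)+p\tau^{-1}\|\beta\|^2=\tau p^{-1}X^\top V^{-1}y .$$

Write $\hat b=\sqrt{p/\tau}\,\hat\beta_r$ and $H=M(\mathbb I+M)^{-1}$. Then $\mathbb E(\hat b\mid b)=Hb$ and $\operatorname{Cov}(\hat b)=H$.

Fix any $N\ge1$ and an integer $k\ge\max\{4,(12N+38)/c\}$. Constants denoted by $C$ depend only on $(G,c,N,k)$. Let $\kappa_m$ be the $m$th cumulant of $b_1$. For $3\le m\le k$, define

$$T_m=\frac{\kappa_m}{m!}\sum_j h_m(\hat b_j;H_{jj}),\qquad \mathcal S_m=\frac{\kappa_m^2}{m!}\sum_{j,l}H_{jl}^m,\qquad g_m=\frac{\kappa_m}{(m-1)!}\Big(h_{m-1}(\hat b_j;H_{jj})\Big)_{j\le p}. \tag{2}$$

Let $T$, $\mathcal S$, and $g$ be their sums over $m$. We call $\mathcal S$ the information index. It is the variance of $T$ under $Q$.

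The choice of $k$ is unimportant. Since $|H_{jl}|\le qp^{-c}$ and $|\kappa_m|\le Cq^{1-m/2}$, we have $\mathcal S_m\le Cp^{2-cm}$.

For a Gaussian slab, one term dominates. The odd cumulants vanish, $\kappa_4=3(1-q)/q$, and $q^{m/2-1}\kappa_m$ is a polynomial in $q$ that vanishes at $q=1$. Hence $\mathcal S_m\le Cp^{-c(m-4)}\mathcal S_4$ for $m>4$, and

$$\mathcal S=\big(1+O(p^{-2c})\big)\,\frac38\Big(\frac{1-q}{q}\Big)^2\sum_{j,l}H_{jl}^4 . \tag{3}$$

### 2.3 Analysis of the Bayes Estimator

Let $\Omega$ be the second-moment matrix of a new covariate vector. The prediction risk of an estimator is $\mathcal R(\hat\beta)=\mathbb E\|\Omega^{1/2}(\hat\beta-\beta_0)\|^2$, computed under the sparse model. Its minimum over all estimators, $\mathcal R^*$, is attained by the posterior mean. Set

$$r_p=p^{-c/4}\sqrt{\mathcal S}+p^{-N},\qquad \mathcal G=\sum_{m=3}^k\frac{\kappa_m^2}{(m-1)!}\operatorname{Tr}\Big[(\mathbb I-H)\,\Omega\,(\mathbb I-H)\,H^{\circ(m-1)}\Big].$$

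**Theorem 1.** *Under Assumptions 1–3,*

$$\big\|(\mathbb I+M)\big(\mathbb E(b\mid y)-\hat b\big)-g\big\|_{L^2(P)}\le Cr_p . \tag{4}$$

*Moreover, for every positive semidefinite $\Omega$,*

$$\Big|\sqrt{p\tau^{-1}\big(\mathcal R(\hat\beta_r)-\mathcal R^*\big)}-\sqrt{\mathcal G}\,\Big|\le C\|\Omega\|^{1/2}r_p . \tag{5}$$

The posterior mean is an average over $2^p$ possible supports. Theorem 1 reduces it to the closed form $\hat b+(\mathbb I-H)g$. Because $\mathbb E_Q\|g\|^2\ge3\mathcal S$, the error in (4) is smaller than the correction by a factor of order $p^{-c/4}$, apart from the term $p^{-N}$.

With a Gaussian slab, the leading part of $g_j$ is proportional to $\hat b_j^3-3H_{jj}\hat b_j$. It pushes a Ridge coefficient outward if that coefficient exceeds $\sqrt3$ standard deviations, and inward otherwise. In this regime, the optimal use of sparsity is a smooth adjustment of Ridge that selects no variables.

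### 2.4 Testing Sparse against Dense Models

We now state the main result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(i) For every $\alpha\in(0,1)$, the largest power of a level-$\alpha$ test of $Q$ against $P$ is $\Phi(\sqrt{\mathcal S}-z_\alpha)+o(1)$. In addition,*

$${\rm TV}(P,Q)=2\Phi\big(\sqrt{\mathcal S}/2\big)-1+o(1).$$

*(ii) If $\mathcal S\to S\in[0,\infty)$, then under $Q$,*

$$\log\frac{dP}{dQ}=T-\frac S2+o_{\rm P}(1),\qquad T\xrightarrow{d}\mathcal N(0,S).$$

*(iii) If $\mathcal S\to\infty$, then $T/\sqrt{\mathcal S}\xrightarrow{d}\mathcal N(0,1)$ under $Q$. Under $P$, $(T_m-\mathcal S_m)/\mathcal S\to0$ in probability for each $m$.*

The design, the error covariance, the sample size, and the signal strength affect the answer only through $\mathcal S$. The two models are asymptotically indistinguishable if and only if $\mathcal S\to0$. They can be separated with vanishing error if and only if $\mathcal S\to\infty$.

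The negative conclusion applies to every function of the data. In particular, it applies to comparisons of Ridge, Lasso, trees, and neural networks on validation samples, with the validation observations counted in $X$. It also applies to errors obtained by adding any independent noise to $\varepsilon$, since this cannot increase total variation. For Bayesian inference, it has the following form.

**Corollary 1.** *Suppose that Assumption 1 holds and the slab is Gaussian. Let $q$ have a fixed prior on $(0,1]$, independent of a proper prior on $(\tau,\Sigma_\varepsilon)$. Suppose that $\max_jM_{jj}\le p^{-c}$ and $\sum_{j,l}H_{jl}^4\to0$, uniformly over the support of the latter prior. Generate the data with any fixed $q_0\in(0,1]$ and with $(\tau,\Sigma_\varepsilon)$ drawn from its prior. Then the total variation distance between the posterior and the prior of $q$ converges to zero in probability.*

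Under these conditions, a posterior that fails to concentrate on sparse models is exactly what a sparse data generating process produces.

A rejection also needs to be read with care. Lemmas 2 and 4 construct, by the standard device of moment matching, a prior with no atom at zero whose data law is within $Cp^{-N}$ of $P$, however large $\mathcal S$ is. The data therefore reveal cumulants, not exact zeros. Converting a fourth cumulant into a value of $q$ relies on the assumed shape of the slab.

### 2.5 Unknown Signal Strength and Noise Variance

Suppose that $\Sigma_\varepsilon=\sigma_\varepsilon^2\mathbb I$, and let $\hat V=\hat\sigma_\varepsilon^2\mathbb I+\hat\tau p^{-1}XX^\top$ estimate $V$. With $x_j$ the $j$th column of $X$, the studentized kurtosis of the Ridge coefficients is

$$J=\frac{\sum_jh_4\big(x_j^\top\hat V^{-1}y;\ x_j^\top\hat V^{-1}x_j\big)}{\big\{24\sum_{j,l}(x_j^\top\hat V^{-1}x_l)^4\big\}^{1/2}} .$$

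It does not involve $q$. Let $\Xi=V^{-1/2}\hat VV^{-1/2}-\mathbb I$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with a Gaussian slab and $\Sigma_\varepsilon=\sigma_\varepsilon^2\mathbb I$, and that $\liminf\mathcal S>0$. Suppose also that, under both $P$ and $Q$,*

$$\|\Xi\|=o_{\rm P}(1),\qquad\|\Xi\|_{\rm F}=O_{\rm P}(1). \tag{6}$$

*Then $J\xrightarrow{d}\mathcal N(0,1)$ under $Q$, and $P(J>z_\alpha)=\Phi(\sqrt{\mathcal S}-z_\alpha)+o(1)$.*

*Condition (6) holds for the least-squares projection $\hat V$ of $yy^\top$ on $\mathbb I$ and $XX^\top$, provided that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\tau XX^\top/(p\sigma_\varepsilon^2)$ are bounded and $\sum_i(\lambda_i-\bar\lambda)^2\to\infty$.*

Thus one feasible test attains the power envelope at every sparsity level covered by the theorem. For an i.i.d. Gaussian design with $p\gtrsim n$ and bounded $\tau$, the last condition reads $n\tau/\sqrt p\to\infty$. This is the usual condition for a dense signal to be detectable.

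### 2.6 A Finite-Sample Bound

The next inequality needs neither asymptotics nor weak signals, at the price of a factor that depends on the design. Suppose that $X$ has no zero column. Let $\Lambda$ be the largest eigenvalue of the correlation matrix $(M_{jl}/\sqrt{M_{jj}M_{ll}})_{j,l}$. Let $\mathcal D(x)$ be the relative entropy of $\sqrt x\,b_1$ plus independent standard normal noise with respect to $\mathcal N(0,1+x)$.

**Proposition 1.** *Under Assumption 1, for any i.i.d. $b_j$ with mean zero and variance one,*

$${\rm KL}(P\|Q)\le\Lambda\sum_j(1+M_{jj})\,\mathcal D(M_{jj}).$$

*Under Assumption 2 with a Gaussian slab and $\max_jM_{jj}<q$, the right-hand side is at most*

$$\frac{3\Lambda}{8}\Big(\frac{1-q}{q}\Big)^2\sum_j\frac{M_{jj}^4}{1-M_{jj}^2/q^2}.$$

This bound can be evaluated on a given dataset for any hypothesized $(\tau,\Sigma_\varepsilon,q)$. When $\Lambda$ is bounded and the slab is Gaussian, it gives indistinguishability whenever $q^{-2}\sum_jM_{jj}^4\to0$ and $\max_jM_{jj}/q$ stays bounded below one. No polynomial rate is needed.

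## 3 Implications for Specific Designs

### 3.1 Well-Conditioned Gaussian Designs

We first take the design studied by Shen and Xiu (2024). Let $X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where $Z$ has i.i.d. standard normal entries. Suppose that the eigenvalues of $\Sigma_1$, $\Sigma_2$, and $\Sigma_\varepsilon$ are bounded away from zero and infinity. Put $\Omega=\Sigma_2$ and $\theta=n^{-1}\operatorname{Tr}(\Sigma_\varepsilon^{-1}\Sigma_1)$. Risks are conditional on $X$.

**Corollary 2.** *Suppose that the errors and the slab are Gaussian, $q$ is bounded away from one, $n\lesssim p=o(n^2)$, $n^{-1}\le\tau\lesssim1$, and $n\tau/(pq)\le p^{-2c}$ for some $c>0$. Then $\mathcal S\asymp_{\rm P}n^4\tau^4/(q^2p^3)$. If in addition $\tau\to0$, then*

$$\mathcal S=(1+o_{\rm P}(1))\,\frac38\Big(\frac{1-q}q\Big)^2\Big(\frac{\theta n\tau}p\Big)^4\sum_{j,l}(\Sigma_2)_{jl}^4,\qquad \mathcal R(\hat\beta_r)-\mathcal R^*=(1+o_{\rm P}(1))\,\frac{4\mathcal S}{\theta n}. \tag{7}$$

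The population $R^2$ is of order $\tau$, so the boundary is $R^2\asymp q^{1/2}p^{3/4}/n$. This has three consequences.

First, take $p\asymp n$ and fixed $q<1$. For $n^{-1/3}(\log n)^4\ll\tau\ll n^{-1/4}$, the results of Shen and Xiu (2024) show that Ridge beats zero. Throughout this range, machines learn the signals but cannot tell whether they are sparse.

Second, a large $R^2$ does not by itself help. If $R^2$ and $q$ are fixed and $n^{4/3}\ll p\ll n^2$, sparsity remains invisible.

Third, the evidence for sparsity and its value for prediction are governed by the same number. For i.i.d. data with $\tau\to0$, the best possible improvement in out-of-sample $R^2$ over Ridge is asymptotically $4\mathcal S/n$. When sparsity is undetectable, knowing the prior is worth less than the cost of estimating one additional regression coefficient.

To indicate magnitudes, take the baseline values in the simulations of Shen and Xiu (2024): $n=500$, $p=300$, $q=0.2$, and $R^2=5\%$. With identity covariance matrices, (7) gives $\mathcal S\approx0.11$, so the best 5% test has power of about 9%. This figure evaluates the limit formula and is not a finite-sample guarantee.

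### 3.2 Collinear Designs

Collinearity hinders variable selection, but it can help to detect sparsity. Suppose that $M_{jj}=\nu\le p^{-c}$ for all $j$, that $q<1$ is fixed, and that the slab is Gaussian. For every design,

$$\sum_{j,l}H_{jl}^4\le\nu^2\operatorname{Tr}(H^2)\le p\nu^3 .$$

Now let the columns form mutually orthogonal groups of $K$ identical predictors. Within a group, $H_{jl}=\nu/(1+K\nu)$, and so

$$\sum_{j,l}H_{jl}^4=\frac{pK\nu^4}{(1+K\nu)^4}.$$

An orthogonal design has $K=1$ and boundary $\nu\asymp p^{-1/4}$. Groups of size $K\asymp1/\nu$ attain the upper bound up to a constant and have boundary $\nu\asymp p^{-1/3}$. Pooling makes each group's total effect visible above the noise, while leaving that total measurably non-Gaussian. For $\nu\ll p^{-1/3}$, Theorem 2 shows that no design reveals sparsity.

## 4 Conclusion

With Gaussian errors and independent coefficients that are polynomially weak, the evidence about sparsity is summarized by the low-order sample moments of the Ridge coefficients, whatever the design. The index $\mathcal S$ measures this evidence exactly. It can be computed from the covariates and hypothesized parameter values before the outcome is examined. Reporting it alongside an empirical claim about sparsity would show whether the data could have supported a different conclusion.

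Our results do not give the exact power for non-Gaussian errors, for regressors that are only predetermined, or for mixtures of weak and individually strong signals. These cases remain open.

# Appendix

## A Mathematical Proofs

Put $\delta=p^{-c}$, $A=\sqrt{\tau/p}\,\Sigma_\varepsilon^{-1/2}X$, and $Y=\Sigma_\varepsilon^{-1/2}y=Ab+\xi$, where $\xi\sim\mathcal N(0,\mathbb I)$. We work with the whitened data

$$W=(\mathbb I+AA^\top)^{-1/2}Y=Bb+(\mathbb I-BB^\top)^{1/2}\xi,\qquad B=(\mathbb I+AA^\top)^{-1/2}A .$$

Under $Q$, $W$ is standard normal. Let $a_j$ be the $j$th column of $B$ and $\partial_j=a_j^\top\nabla$. Then

$$B^\top B=H,\qquad\|B\|\le1,\qquad\|a_j\|^2\le q\delta,\qquad\hat b_j=a_j^\top W .$$

We regard $T_m$ and $g_m$ as functions of $W$. Let $\nabla^*\psi(w)=w^\top\psi(w)-\operatorname{div}\psi(w)$. The standard properties of Hermite polynomials give

$$\nabla T_m=Bg_m,\qquad\nabla^*\nabla T_m=mT_m,\qquad\mathbb E_Q\,g_mg_{m'}^\top=\mathbf 1_{m=m'}\frac{\kappa_m^2}{(m-1)!}H^{\circ(m-1)} . \tag{A1}$$

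In particular, $\mathbb E_Q\|\nabla T_m\|^2=m\mathcal S_m$.

The central object is

$$\rho(W)=(\mathbb I+M)\big(\mathbb E(b\mid W)-\hat b\big)=\mathbb E(b-A^\top\xi\mid W). \tag{A2}$$

Gaussian integration by parts in $\xi$ shows that, for smooth compactly supported $\phi$,

$$\mathbb E[\rho_j(W)\phi(W)]=\mathbb E[b_j\phi(W)-\partial_j\phi(W)]. \tag{A3}$$

We use two approximations. First, Lemma 2 supplies a surrogate prior, $b=u+\sqrt s\,\gamma$, where $u$ has bounded i.i.d. entries and $\gamma$ is an independent standard normal vector. It has the same first $k$ moments as the original prior, so $T$, $\mathcal S$, and $g$ are unchanged. We denote the resulting law by $\tilde P$. Under $\tilde P$, integration by parts in $\gamma$ turns the right-hand side of (A3) into $\mathbb E[u_j\phi-(1-s)\partial_j\phi]$.

Second, $\bar g_m$ denotes $g_m$ with each $a_j^\top w$ clipped to the interval $[-\delta^{-1/4}\|a_j\|,\delta^{-1/4}\|a_j\|]$, and $\bar g=\sum_m\bar g_m$. By Lemma 3, these maps are $C\delta^{1/4}$-Lipschitz and clipping has a negligible effect.

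### A.1 Proof of Theorem 1

By Lemma 4, it suffices to work under $\tilde P$. Put $\omega^2=s/2$. Given $u$, the covariance of $W$ is $\mathbb I-(1-s)BB^\top\succeq s\mathbb I$. We may therefore write

$$W=\sqrt{1-\omega^2}\,W'+\omega\zeta,$$

where $\zeta$ is standard normal and independent of $(u,W')$. Here $W'$ is the sum of $B'u$, with $B'=B/\sqrt{1-\omega^2}$, and an independent Gaussian vector with covariance

$$\mathbb I-(1-s)B'B'^\top\succeq\frac{s/2}{1-s/2}\,\mathbb I\succeq\omega^2\mathbb I .$$

Thus Lemma 5 applies to both $W$ and $W'$. With $v=\sum_m\omega^{1-m}g_m$, it gives

$$\|\rho(W)-\mathbb E(v(\zeta)\mid W)\|_{L^2}\le Cp^{-N}. \tag{A4}$$

It also shows that the laws of $W$ and $W'$ each have relative entropy at most $C(\mathcal S+p^{-2N})$ with respect to $\mathcal N(0,\mathbb I)$. For $W'$, we use that replacing $B$ by $B'$ multiplies $\mathcal S$ by at most $2^k$.

We now evaluate the conditional expectation in (A4). Let $\pi_w$ be the law of $\zeta$ given $W=w$. If $W'$ were standard normal, this law would be $\pi_w^0=\mathcal N(\omega w,(1-\omega^2)\mathbb I)$. The map $(W',\zeta)\mapsto(W,\zeta)$ is a bijection, so the chain rule for relative entropy yields

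$$\mathbb E\,{\rm KL}(\pi_W\|\pi_W^0)\le{\rm KL}\big(\text{law of }W'\,\|\,\mathcal N(0,\mathbb I)\big)\le C(\mathcal S+p^{-2N}).$$

The map $\bar v=\sum_m\omega^{1-m}\bar g_m$ is $C\delta^{1/4}$-Lipschitz. Lemma 1(b) therefore gives

$$\mathbb E\Big\|\int\bar v\,d\pi_W-\int\bar v\,d\pi_W^0\Big\|^2\le C\delta^{1/2}(\mathcal S+p^{-2N})\le Cr_p^2 .$$

Averaged over $W$, the measures $\pi_W$ and $\pi_W^0$ are the laws of $\zeta$ and of $\omega W+\sqrt{1-\omega^2}\zeta'$, where $\zeta'$ is an independent standard normal vector. Both vectors are regular in the sense of Lemma 3. By Jensen's inequality, we may replace $\bar v$ by $v$ in the last display.

The generating function of the Hermite polynomials gives $\int g_m\,d\pi_w^0=\omega^{m-1}g_m(w)$. Hence $\int v\,d\pi_w^0=g(w)$. Together with (A4), this proves

$$\|\rho(W)-g(W)\|_{L^2}\le Cr_p, \tag{A5}$$

which is (4).

Next, Lemma 1(b) couples $W$ with a standard normal $W^0$ so that $\mathbb E\|W-W^0\|^2\le C(\mathcal S+p^{-2N})$. By Lemma 3,

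$$\|g_m(W)-g_m(W^0)\|_{L^2}\le Cr_p,\qquad3\le m\le k. \tag{A6}$$

The posterior mean is an orthogonal projection and $(\mathbb I+M)^{-1}=\mathbb I-H$, so

$$p\tau^{-1}\big(\mathcal R(\hat\beta_r)-\mathcal R^*\big)=\mathbb E\|\Omega^{1/2}(\mathbb I-H)\rho(W)\|^2 .$$

By (A1), $\mathcal G=\mathbb E\|\Omega^{1/2}(\mathbb I-H)g(W^0)\|^2$. The triangle inequality, (A5), and (A6) give (5). □

### A.2 Proof of Theorem 2

Since ${\rm TV}(P,\tilde P)\to0$ by Lemma 4, the two likelihood ratios with respect to $Q$ differ by $o(1)$ in $L^1(Q)$. We may again work under $\tilde P$. Let $L=d\tilde P/dQ$. Lemma 5 gives $\nabla\log L=B\rho$, and integration by parts gives

$$\mathbb E_{\tilde P}\nabla^*\psi=\mathbb E_{\tilde P}\langle B\rho,\psi\rangle,\qquad\mathbb E_Q\nabla^*\psi=0 . \tag{A7}$$

These identities hold for smooth $\psi$ that grow at most polynomially along with their derivatives, because both laws have Gaussian tails.

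*Step 1: the null distribution.* We follow the second-order Poincaré argument of Chatterjee (2009). Let $\Gamma_m=\langle\nabla T,\nabla T_m\rangle/m$, so that $\mathbb E_Q\Gamma_m=\mathcal S_m$. Its clipped version $\bar\Gamma_m=\langle B\bar g,B\bar g_m\rangle/m$ satisfies

$$\|\nabla\bar\Gamma_m\|\le C\delta^{1/4}\big(\|B\bar g\|+\|B\bar g_m\|\big).$$

By the Poincaré inequality, its standard deviation under $Q$ is at most $Cr_p$. Lemma 3 and $\mathcal S\le Cp^2$ give $\mathbb E_Q|\Gamma_m-\bar\Gamma_m|\le Cp^{-N}$. Hence

$$\mathbb E_Q|\Gamma_m-\mathcal S_m|\le Cr_p . \tag{A8}$$

Taking $\psi=\phi(T)\sum_m\nabla T_m/m$ in (A7) gives $\mathbb E_Q[T\phi(T)]=\mathbb E_Q[\phi'(T)\sum_m\Gamma_m]$. Therefore

$$\big|\mathbb E_Q[T\phi(T)-\mathcal S\phi'(T)]\big|\le Cr_p\sup|\phi'| .$$

If $\liminf\mathcal S>0$, then $r_p/\mathcal S\to0$. Stein's characterization of the normal law then yields $T/\sqrt{\mathcal S}\xrightarrow{d}\mathcal N(0,1)$. If $\mathcal S\to0$, then $T\to0$ in $L^2(Q)$.

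*Step 2: part (ii).* The statistic $T$ is a sum of polynomials in the variables $a_j^\top w$. Define $\bar T$ by extending each polynomial along its tangent lines outside the clipping interval. Then $\nabla\bar T=B\bar g$ is $C\delta^{1/4}$-Lipschitz, and $Q(\bar T\ne T)\to0$.

Let $\bar Q$ have density $z_pe^{\bar T}$ with respect to $Q$, where $z_p=1/\mathbb E_Qe^{\bar T}$. For large $p$, the function $\|w\|^2/4-\bar T(w)$ is convex. Lemma 1(a), (A5), and Lemma 3 then give

$${\rm KL}(\tilde P\|\bar Q)\le\mathbb E_{\tilde P}\|B\rho-B\bar g\|^2\le Cr_p^2\to0 .$$

By Pinsker's inequality, $\mathbb E_Q|L-z_pe^{\bar T}|\to0$.

It remains to identify $z_p$. The sequence is bounded because $\bar T$ is tight. If $z_p\to z$ along a subsequence, then $L$ converges in distribution under $Q$ to $z\exp(\mathcal N(0,S))$. The variables $L$ are uniformly integrable, since $\mathbb E_QL\log L\le C(\mathcal S+1)$ by Lemma 5. Their mean is one, so $ze^{S/2}=1$. Thus $z_p\to e^{-S/2}$, which proves (ii).

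*Step 3: part (iii).* The coupling (A6), together with (A5), (A8), and the Cauchy–Schwarz inequality, gives

$$\mathbb E_{\tilde P}\big|\langle B\rho,\nabla T_m\rangle/m-\mathcal S_m\big|\le Cr_p(1+\sqrt{\mathcal S})=o(\mathcal S),\qquad\mathbb E_{\tilde P}\|\nabla T_m\|^2\le C\mathcal S .$$

Let $U=(T_m-\mathcal S_m)/\mathcal S$ and take $\psi=\tanh(U)\nabla T_m/m$ in (A7). After subtracting $\mathcal S_m\mathbb E\tanh(U)$ from both sides, we obtain

$$\mathcal S\,\mathbb E_{\tilde P}[U\tanh U]=\mathbb E_{\tilde P}\Big[\frac{\tanh'(U)\,\|\nabla T_m\|^2}{m\mathcal S}\Big]+\mathbb E_{\tilde P}\Big[\tanh(U)\Big(\frac{\langle B\rho,\nabla T_m\rangle}m-\mathcal S_m\Big)\Big].$$

The right-hand side is at most $C+o(\mathcal S)$. Hence $U\to0$ in probability.

*Step 4: part (i).* It suffices to consider subsequences along which $\mathcal S\to S\in[0,\infty]$. If $S<\infty$, part (ii) and Le Cam's first and third lemmas show that $\log L$ converges to $\mathcal N(-S/2,S)$ under $Q$ and to $\mathcal N(S/2,S)$ under $\tilde P$. Both formulas follow from the Neyman–Pearson lemma. If $S=\infty$, part (iii) shows that the test $\{T>\mathcal S/2\}$ has vanishing errors of both types. □

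### A.3 Proof of Corollary 1

For fixed $q$, Assumptions 2 and 3 hold for large $p$ with $c/2$ in place of $c$. By (3), $\mathcal S\to0$. Theorem 2 applies along every sequence of values of $(\tau,\Sigma_\varepsilon)$, so ${\rm TV}(P,Q)\to0$ uniformly over the support of their prior.

Let $P_q^*$ and $Q^*$ be the corresponding mixtures over $(\tau,\Sigma_\varepsilon)$, and let $\Pi$ be the prior of $q$. Then ${\rm TV}(P_q^*,Q^*)\to0$ for each $q$. Under the prior predictive law, the expected total variation distance between the posterior of $q$ and $\Pi$ is at most $2\int{\rm TV}(P_q^*,Q^*)\,\Pi(dq)$. This tends to zero by dominated convergence. Finally, $P_{q_0}^*$ is within $o(1)$ of the prior predictive law. □

### A.4 Proof of Theorem 3

Here $W=V^{-1/2}y$ and $a_j=\sqrt{\tau/p}\,V^{-1/2}x_j$. For a symmetric matrix $D$,

$$\sum_j(a_j^\top Da_j)^2\le q\delta\|DB\|_{\rm F}^2\le q\delta\|D\|_{\rm F}^2 . \tag{A9}$$

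Since $0\le\kappa_4\le3/q$, every deterministic symmetric $D$ therefore satisfies

$$\operatorname{Var}_P(W^\top DW)=2\|D\|_{\rm F}^2+\kappa_4\sum_j(a_j^\top Da_j)^2\le5\|D\|_{\rm F}^2 . \tag{A10}$$

The entries of $\nabla^2T_4$ are centered quadratic forms, and $\mathbb E_Q\|\nabla^2T_4\|_{\rm F}^2=12\mathcal S_4$. By (A10), (A6), and Lemma 4, both $\|\nabla^2T_4\|_{\rm F}$ and $\|\nabla T_4\|$ are $O_{\rm P}(\sqrt{\mathcal S})$ under $P$ and $Q$.

The matrix $\Xi$ lies in the span of $\mathbb I$ and $BB^\top$. Write $\Xi=e_1D_1+e_2D_2$, where $D_1=\mathbb I/\sqrt n$ and $D_2$ is deterministic and traceless with unit Frobenius norm. We omit $D_2$ if the span is one-dimensional. By (6), $e_i=O_{\rm P}(1)$ and $|e_i|\|D_i\|\le2\|\Xi\|=o_{\rm P}(1)$. Since $\mathbb E\|D_iW\|^2=1$, we also have $\|\Xi W\|=O_{\rm P}(1)$.

Let $D=(\mathbb I+\Xi)^{-1}-\mathbb I$, $\Delta_j=a_j^\top DW$, and $d_j=a_j^\top Da_j$. The matrix $B^\top(\mathbb I+D)B$ lies between $(1-\|D\|)H$ and $(1+\|D\|)H$. Lemma 1(d) therefore gives

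$$J=(1+o_{\rm P}(1))\frac{\hat T_4}{\sqrt{\mathcal S_4}},\qquad\hat T_4=\frac{\kappa_4}{24}\sum_jh_4(\hat b_j+\Delta_j;H_{jj}+d_j).$$

We expand using $h_4(x+\Delta;v+d)=\sum_l\binom4lh_{4-l}(x;v)h_l(\Delta;d)$:

$$\hat T_4-T_4=\langle\nabla T_4,DW\rangle-\tfrac12\langle\nabla^2T_4,D\rangle+\frac{\kappa_4}{24}\sum_j\Big[6h_2(\hat b_j;H_{jj})\Delta_j^2+4\hat b_jh_3(\Delta_j;d_j)+h_4(\Delta_j;d_j)\Big]. \tag{A11}$$

By Lemma 3, $\max_j\hat b_j^2\le q\delta^{1/2}$ with probability approaching one. Moreover, $\sum_j\Delta_j^2=O_{\rm P}(1)$, while $\max_j\Delta_j^2$, $\max_j|d_j|$, and $\sum_jd_j^2$ are all $O_{\rm P}(q\delta)$. The last term of (A11) is thus $O_{\rm P}(\delta^{1/2})$. The first two terms are $O_{\rm P}(\sqrt{\mathcal S})$. If $\mathcal S\to\infty$, Theorem 2(iii) and (3) now give $J/\sqrt{\mathcal S}\to1$ in probability under $P$.

Under $Q$, the first two terms are in fact $o_{\rm P}(\sqrt{\mathcal S})$. Because $D=-\Xi+\Xi(\mathbb I+\Xi)^{-1}\Xi$, replacing $D$ by $-\Xi$ changes them by $o_{\rm P}(\sqrt{\mathcal S})$. For each $D_i$, Lemma 1(c) gives

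$$\big\|\langle\nabla T_4,D_iW\rangle-\langle\nabla^2T_4,D_i\rangle\big\|_{L^2(Q)}=\|\nabla^*(D_i\nabla T_4)\|_{L^2(Q)}\le4\|D_i\|\sqrt{\mathcal S_4}.$$

Also, $\langle\nabla^2T_4,D_i\rangle$ is the centered quadratic form with matrix $\frac{\kappa_4}2\sum_j(a_j^\top D_ia_j)a_ja_j^\top$. By (A9), the map $D\mapsto(a_j^\top Da_j)_j$ and its adjoint have norm at most $\sqrt{q\delta}$. This matrix therefore has Frobenius norm at most $3\delta/2$. Multiplying by $e_i$ proves the claim.

Consequently $J=T/\sqrt{\mathcal S}+o_{\rm P}(1)$ under $Q$, which gives the null limit. Along subsequences with bounded $\mathcal S$, the power follows from Theorem 2(ii) and Le Cam's third lemma.

For the last assertion, take the orthonormal basis $D_1'=\mathbb I/\sqrt n$ and $D_2'=(AA^\top-\bar\lambda\mathbb I)/\|AA^\top-\bar\lambda\mathbb I\|_{\rm F}$. Then

$$\hat V-V=\sum_{i=1}^2\langle yy^\top-V,D_i'\rangle D_i' .$$

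By (A10), which also holds under $Q$, both coefficients are $O_{\rm P}(\|V\|)$. The assumptions imply that $\|D_i'\|\to0$ and that $\|V\|\|V^{-1}\|$ is bounded. This gives (6). □

### A.5 Proof of Proposition 1

Let $Y_t=\sqrt t\,Ab+\xi$. Guo et al. (2005) show that the derivative in $t$ of the mutual information between $b$ and $Y_t$ is $\frac12\mathbb E\|A(b-\mathbb E(b\mid Y_t))\|^2$. Since $P$ and $Q$ have the same covariance, ${\rm KL}(P\|Q)$ is the difference between the mutual informations under the Gaussian prior and the given prior. Hence

$${\rm KL}(P\|Q)=\frac12\int_0^1\mathbb E\big[\rho_t^\top M(\mathbb I+tM)^{-2}\rho_t\big]dt, \tag{A12}$$

where $\rho_t$ is (A2) with $\sqrt tA$ in place of $A$.

Let $A_j$ be the $j$th column of $A$. Put $\xi_j^*=A_j^\top\xi/\|A_j\|$, $z_j=\sqrt{tM_{jj}}\,b_j+\xi_j^*$, and

$$\varrho_{t,j}=\mathbb E\big(b_j-\sqrt{tM_{jj}}\,\xi_j^*\mid z_j\big).$$

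Observing $Y_t$ and all $b_l$ with $l\ne j$ is equivalent to observing $z_j$ and variables independent of $(b_j,\xi_j^*)$. By iterated expectations, $\rho_t=\mathbb E(\varrho_t\mid Y_t)$.

Given $\xi$, the entries of $\varrho_t$ are independent. Their conditional means are centered functions of the respective $\xi_j^*$. The correlation matrix $R$ of $\xi^*$ satisfies $\|R^{\circ l}\|\le\Lambda$ for all $l\ge1$, by Lemma 1(d). Expanding the conditional means in Hermite polynomials and using $\Lambda\ge1$, we obtain

$$\operatorname{Cov}(\varrho_t)\preceq\Lambda\operatorname{diag}(\mathbb E\varrho_{t,j}^2).$$

Concavity of $x\mapsto x/(1+tx)$ gives $[M(\mathbb I+tM)^{-2}]_{jj}\le M_{jj}/(1+tM_{jj})$. By Jensen's inequality, the integrand in (A12) is therefore at most

$$\Lambda\sum_j(1+M_{jj})\frac{M_{jj}}{(1+tM_{jj})^2}\,\mathbb E\varrho_{t,j}^2 .$$

Integrating and applying the scalar case of (A12) proves the first bound.

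For the second, bound relative entropy by the $\chi^2$-divergence and expand in Hermite polynomials:

$$\mathcal D(x)\le\sum_{l\ge1}\frac{\{\mathbb Eh_l(b_1;1)\}^2}{l!}\Big(\frac x{1+x}\Big)^l .$$

The odd terms vanish, and $\mathbb Eh_{2l}(b_1;1)=(2l-1)!!\,\{(1-q)(-1)^l+q(1/q-1)^l\}$. The expression in braces is zero for $l=1$. For $l\ge2$, it is at most $(1-q)q^{1-l}$ in absolute value, and $((2l-1)!!)^2/(2l)!\le3/8$. Summing the geometric series completes the proof. □

### A.6 Proof of Corollary 2

Put $\nu=n\tau/p$. Standard Gaussian tail bounds give $\max_jM_{jj}\lesssim\nu$ and $\|M\|\lesssim\tau$ with probability approaching one. On this event, Assumption 3 holds for large $p$. Since $M/(1+\|M\|)\preceq H\preceq M$, Lemma 1(d) gives

$$(1+\|M\|)^{-m}M^{\circ m}\preceq H^{\circ m}\preceq M^{\circ m}. \tag{A13}$$

We have $\mathbb EM=\theta\nu\Sigma_2$. After diagonalizing $\Sigma_1^{1/2}\Sigma_\varepsilon^{-1}\Sigma_1^{1/2}$, each entry of $M/\nu$ is an average of $n$ independent variables with bounded fourth moments. Thus

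$$\mathbb E\sum_{j,l}(M_{jl}-\mathbb EM_{jl})^4\lesssim p^2\nu^4/n^2=o(p\nu^4).$$

The eigenvalue bounds imply $\sum_{j,l}(\Sigma_2)_{jl}^4\asymp p$. The inequalities of Minkowski and Hölder now yield

$$\sum_{j,l}M_{jl}^4=(1+o_{\rm P}(1))(\theta\nu)^4\sum_{j,l}(\Sigma_2)_{jl}^4,\qquad\operatorname{Tr}(\Sigma_2M^{\circ3})=(1+o_{\rm P}(1))(\theta\nu)^3\sum_{j,l}(\Sigma_2)_{jl}^4 .$$

The claims about $\mathcal S$ follow from (3) and (A13).

Let $\tau\to0$. Then $\|H\|\to0$, so the term of $\mathcal G$ with $m=4$ is $(1+o_{\rm P}(1))\kappa_4^2\operatorname{Tr}(\Sigma_2M^{\circ3})/6$. Each term with $m>4$ is of order at most $q^{2-m}p\nu^{m-1}=o(q^{-2}p\nu^3)$. Hence $\mathcal G=(1+o_{\rm P}(1))\,4\mathcal S/(\theta\nu)$. Since $\nu\ge1/p$, we have $\mathcal G\gtrsim p^{-2}$, and so $r_p=o_{\rm P}(\sqrt{\mathcal G})$ if we take $N=2$. The risk formula follows from (5). □

## B Technical Lemmas and Their Proofs

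The first lemma collects known results. For (a), see Bakry et al. (2014). Part (b) is due to Talagrand (1996). For (c), see Nourdin and Peccati (2012). Part (d) follows from the Schur product theorem.

**Lemma 1.**

*(a) If $\pi^0$ has density $e^{-U}$ and $U(w)-\lambda\|w\|^2/2$ is convex for some $\lambda>0$, then ${\rm KL}(\pi\|\pi^0)\le(2\lambda)^{-1}\mathbb E_\pi\|\nabla\log(d\pi/d\pi^0)\|^2$.*

*(b) If $\pi^0$ is Gaussian with covariance at most $\mathbb I$, there is a coupling of $w\sim\pi$ and $w^0\sim\pi^0$ with $\mathbb E\|w-w^0\|^2\le2\,{\rm KL}(\pi\|\pi^0)$.*

*(c) Under the standard normal law, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\mathbb E(\nabla^*\psi)^2\le\mathbb E\|\psi\|^2+\mathbb E\|\nabla\psi\|_{\rm F}^2$.*

*(d) If $0\preceq H\preceq H'$, then $0\preceq H^{\circ m}\preceq H'^{\circ m}$. If $R$ is a correlation matrix, then $\|R^{\circ m}\|\le\|R\|$ for $m\ge1$.*

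**Lemma 2.** *There are constants $s\in(0,1/2]$ and $C$, depending only on $(G,k)$, with the following property. For every $q\in(0,1]$, there is a random variable $u_1$ with $|u_1|\le Cq^{-1/2}$ such that $u_1+\sqrt s\,\gamma_1$ has the same first $k$ moments as $b_1$. Here $\gamma_1$ is an independent standard normal variable.*

*Proof.* The vector $(\mathbb E\upsilon^l)_{1\le l\le k}$ is interior to the convex hull of the curve $(x,\dots,x^k)$. Otherwise, a supporting hyperplane would give a nonzero, nonnegative polynomial with mean zero under $G$, contradicting infinite support. A neighborhood of this vector therefore consists of moment vectors of distributions on one fixed finite set.

Uniformly in $q$, we have $q^{-1}\mathbb Eh_l(\iota\upsilon;sq)=\mathbb E\upsilon^l+O(s)$ for $1\le l\le k$. For small $s$, there is thus a variable $\upsilon'$ on that finite set, independent of $\iota$, with $\mathbb E(\iota\upsilon')^l=\mathbb Eh_l(\iota\upsilon;sq)$ for all $l\le k$. Equivalently,

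$$\mathbb Eh_l(\iota\upsilon'+\sqrt{sq}\,\gamma_1;sq)=\mathbb Eh_l(\iota\upsilon;sq),\qquad l\le k.$$

These polynomials span all polynomials of degree at most $k$. Take $u_1=q^{-1/2}\iota\upsilon'$. □

In particular, $u_1$ has mean zero, variance $1-s$, and cumulants $\kappa_3,\dots,\kappa_k$. Under both priors, $\mathbb E|b_1|^r\le C_rq^{1-r/2}$ for $r\ge2$.

Call a random vector $w$ *regular* if $\|a_j^\top w\|_{L^r}\le C_r\|a_j\|$ for all $j$ and $r$, with $C_r$ independent of $p$.

**Lemma 3.** *Each $\bar g_m$ is $C\delta^{1/4}$-Lipschitz. The vector $W$ is regular under $Q$, $P$, and $\tilde P$. For regular $w$, the entries of $g_m(w)$ are bounded in $L^4$. Moreover, $\|g_m(w)-\bar g_m(w)\|_{L^2}$ and the probability that any coordinate is clipped vanish faster than every power of $p$.*

*Proof.* We have $|h_l(x;v)|\le C(|x|+\sqrt v)^l$. On the clipping interval, the derivative of the $j$th entry of $g_m$ with respect to $a_j^\top w$ is therefore at most

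$$C|\kappa_m|\big(\delta^{-1/4}\|a_j\|\big)^{m-2}\le C\delta^{(m-2)/4}$$

in absolute value. Since $\|B\|\le1$, the Lipschitz bound follows.

The variable $a_j^\top W$ has variance $H_{jj}$. It is the sum of $\sum_lH_{jl}b_l$ and an independent Gaussian variable. Since $|H_{jl}|\le\|a_j\|\sqrt{q\delta}$ and $\sum_lH_{jl}^2\le H_{jj}$, we have $\sum_l\mathbb E|H_{jl}b_l|^r\le C_r\|a_j\|^r$. Rosenthal's inequality gives regularity.

For regular $w$, the entries of $g_m(w)$ and $\bar g_m(w)$ have $L^4$-norm at most $C|\kappa_m|\|a_j\|^{m-1}\le C$. By Markov's inequality, clipping occurs with probability at most $C_rp\,\delta^{r/4}$ for every $r$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 4.** *Let $\tilde\rho$ be the function (A2) under the surrogate prior. There is a coupling of $W\sim P$ and $\tilde W\sim\tilde P$ such that*

$$\mathbb P(W\ne\tilde W)+\|\rho(W)-\tilde\rho(\tilde W)\|_{L^2}+\|g(W)-g(\tilde W)\|_{L^2}\le Cp^{-N}.$$

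*Proof.* Let $|\phi|\le1$. For any fixed vector $w$, the function $x\mapsto\mathbb E\phi(w+xA_l+\xi)$ has $k$th derivative at most $C\|A_l\|^k\le C(q\delta)^{k/2}$ in absolute value. Replace the entries of $b$ by their surrogates one at a time, using a Taylor expansion of degree $k-1$. Because the first $k$ moments agree, each replacement changes $\mathbb E\phi(Y)$ by at most $C\delta^{k/2}$. The same holds for $\mathbb E[b_j\phi(Y)]$, except that replacing $b_j$ itself costs at most $Cq^{-1/2}\delta^{k/2}$.

Let $f,\tilde f$ be the two densities of $W$, and let $\mu_j,\tilde\mu_j$ be the two posterior means of $b_j$. We have shown that

$$\int|f-\tilde f|\le\epsilon_p,\qquad\int|\mu_jf-\tilde\mu_j\tilde f|\le\epsilon_p,\qquad\epsilon_p=Cp\,\delta^{k/2}\le Cp^{-6N-18}.$$

Take a maximal coupling, so that $\mathbb P(W\ne\tilde W)\le\epsilon_p$. Both posterior means have second moment at most one. The Cauchy–Schwarz inequality gives $\int|\mu_j-\tilde\mu_j|\min(f,\tilde f)\le\epsilon_p+2\sqrt{\epsilon_p}$, and hence

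$$\mathbb E|\mu_j(W)-\tilde\mu_j(\tilde W)|\le\epsilon_p+4\sqrt{\epsilon_p}.$$

The $L^4$-norm of this difference is at most $Cq^{-1/4}\le Cp^{1/4}$. By interpolation, its $L^2$-norm is at most $C(p\epsilon_p)^{1/6}$.

The entries of $\hat b$ and $g$ are bounded in $L^4$ by Lemma 3, so under the coupling they differ by at most $C\epsilon_p^{1/4}$ in $L^2$. Summing over coordinates and using $\|\mathbb I+M\|\le1+p$ proves the lemma. □

**Lemma 5.** *Let $u$ have i.i.d. entries as in Lemma 2, and let $\omega^2=s/2$. Let $B$ be any matrix with $p$ columns $a_j$ such that $\|B\|^2\le2$, $\|a_j\|^2\le2q\delta$, and $\mathbb I-(1-s)BB^\top\succeq\omega^2\mathbb I$. Define $g_m$ and $\mathcal S$ from $B$ as before. Let*

$$W=Bu+\eta+\omega\zeta,$$

*where $u,\eta,\zeta$ are independent, $\zeta$ is standard normal, and $\eta$ is centered Gaussian with covariance chosen so that $\operatorname{Cov}(W)=\mathbb I$. Define $\rho(W)$ by $\mathbb E[\rho_j\phi]=\mathbb E[u_j\phi-(1-s)\partial_j\phi]$ for all smooth compactly supported $\phi$. Then:*

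*(a) With $v=\sum_{m=3}^k\omega^{1-m}g_m$, we have $\|\rho(W)-\mathbb E(v(\zeta)\mid W)\|_{L^2}\le Cp^{-N}$.*

*(b) The density $L$ of $W$ with respect to $\mathcal N(0,\mathbb I)$ satisfies $\nabla\log L=B\rho$ and $\mathbb E\log L(W)\le C(\mathcal S+p^{-2N})$.*

*Proof.* (a) Let $R_q=Cq^{-1/2}$ bound $|u_j|$. We use the cumulant expansion (Barbour, 1986)

$$\Big|\mathbb E[u_jf(u_j)]-(1-s)\mathbb Ef'(u_j)-\sum_{m=3}^k\frac{\kappa_m}{(m-1)!}\mathbb Ef^{(m-1)}(u_j)\Big|\le CR_q^{k+1}\sup_{|x|\le R_q}|f^{(k)}(x)| . \tag{B1}$$

The left-hand side vanishes for polynomials of degree less than $k$, by the recursion between moments and cumulants. The inequality then follows from Taylor's theorem.

Apply (B1) to $f(x)=\mathbb E\phi(W+(x-u_j)a_j)$, noting that $W-u_ja_j$ is independent of $u_j$. Put $\zeta_j^*=a_j^\top\zeta/\omega$ and $\sigma_j^2=\|a_j\|^2/\omega^2$. Conditional on $(u,\eta)$, a Gaussian change of measure gives, for every $t$ and $l$,

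$$\mathbb E_\zeta\,\partial_j^l\phi(W+ta_j)=\mathbb E_\zeta\Big[\phi(W)\,h_l(\zeta_j^*-t\sigma_j^2;\sigma_j^2)\,e^{t\zeta_j^*-t^2\sigma_j^2/2}\Big]. \tag{B2}$$

At $t=0$, this shows that the sum over $m$ in (B1) equals $\mathbb E[v_j(\zeta)\phi(W)]$.

For $|t|\le2R_q$, we have $|t|\sigma_j\le C$. The factor multiplying $\phi(W)$ in (B2) then has $L^2$-norm at most $C\sigma_j^l$. Taking $t=x-u_j$ and $l=k$ gives

$$\sup_{|x|\le R_q}|f^{(k)}(x)|\le C(q\delta)^{k/2}\|\phi(W)\|_{L^2}.$$

Consequently,

$$\big|\mathbb E[(\rho_j(W)-v_j(\zeta))\phi(W)]\big|\le Cq^{-1/2}\delta^{k/2}\|\phi(W)\|_{L^2}.$$

By duality, the $j$th coordinate of the difference in (a) has $L^2$-norm at most $Cq^{-1/2}\delta^{k/2}$. Summing the squares and using $q\ge1/p$ bounds the full norm by $Cp\,\delta^{k/2}\le Cp^{-N}$.

(b) Let $\psi$ be a smooth compactly supported vector field and $\psi_j=a_j^\top\psi$. Integration by parts in $\eta+\omega\zeta$, whose covariance is $\mathbb I-(1-s)BB^\top$, gives

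$$\mathbb E\,\nabla^*\psi(W)=\sum_j\mathbb E[u_j\psi_j-(1-s)\partial_j\psi_j]=\mathbb E\langle B\rho,\psi\rangle .$$

The left-hand side also equals $\mathbb E\langle\nabla\log L,\psi\rangle$. Hence $\nabla\log L=B\rho$. By part (a), Jensen's inequality, and (A1),

$$\|B\rho\|_{L^2}\le\|Bv(\zeta)\|_{L^2}+Cp^{-N}=\Big(\sum_{m=3}^km\,\omega^{2-2m}\mathcal S_m\Big)^{1/2}+Cp^{-N}.$$

Lemma 1(a) with $\lambda=1$ gives the entropy bound. □
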